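\documentclass[10pt]{article}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

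\title{The TropNNC Compression Bound: A Short Proof Using Single Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error bound of Fotopoulos, Maragos and Misiakos for Iterative TropNNC, a data-free compression method for ReLU networks. The original argument estimates Hausdorff distances between zonotopes. Ours writes the error as a sum over neurons and applies one elementary inequality to each term. It gives the same constants under the same hypotheses and uses no polytopes. The original bound concerns a sign-constrained variant of the algorithm. For the unconstrained updates, our argument gives a sharper bound with no separate charge for null neurons. The single-output bound and the extension to deep networks follow as well.
\end{abstract}

\section{Introduction}

A trained network can be made narrower by grouping similar neurons and replacing each group with one representative. When no data are available, a guarantee for this operation has to be expressed through the weights alone.

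Tropical geometry has supplied such guarantees. \citet{fmm} introduced TropNNC, which fits the representatives by alternating minimization. Their main compression guarantee, Theorem~6 of that paper, bounds the uniform error for a hidden layer with any number of outputs. Its proof attaches two zonotopes to each output, bounds the functional error by Hausdorff distances, and reduces those distances to vertices. It then estimates the two directed distances, one with constrained projections and the other with unconstrained projections.

\paragraph{Contributions.} We show that these steps can all be removed.
\begin{itemize}
\item We prove an inequality for one neuron (Lemma~\ref{lem:ray}) and obtain the full TropNNC bound by summing it (Theorem~\ref{thm:main}).
\item We obtain a bound for the unconstrained updates that involves only the distance of each neuron from the ray of its representative (Theorem~\ref{thm:plain}).
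\item We derive the bound for deep networks without singular-vector perturbation theorems, convergence of the iteration, or a weight-decay assumption (Theorem~\ref{thm:deep}). One index in the original statement of this extension needs a correction, which we explain.
\end{itemize}
All proofs appear in the appendix. The proof of the main theorem consists of Appendices~\ref{app:ray} and~\ref{app:main}, and nothing else in the appendix is needed for it.

\section{Related Work}

The description of ReLU networks by tropical rational functions is developed by \citet{zhang}. \citet{misiakos} bounded compression errors through distances between the vertex sets of zonotopes, and \citet{fmm} replaced these with the usual Hausdorff distance. The link between that distance and support functions is classical \citep[Section~1.8]{schneider}. \citet{bach} used zonotope approximation to study ReLU networks.

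Our argument is closer to the literature on neuron merging. \citet{srinivas} bound the cost of merging two neurons with the Lipschitz property and Cauchy--Schwarz. \citet{kim} use positive homogeneity to move nonnegative scale factors into the next layer. The closest work is TROPICS \citep[Theorem~F.1]{tropics}, which combines these two properties in a neuron-by-neuron bound. There the output weights of a cluster are summed and multiplied by a common nonnegative factor.

The first case of our lemma is this known argument. It does not by itself give the TropNNC bound, because the coefficients in TropNNC depend on the neuron and can be negative. We use the fact that they are orthogonal projection coefficients. This fact also appears in the proof of \citet{fmm}, where it handles one directed Hausdorff distance. Our observation is that it controls the error of each neuron separately, in both directions and for either sign of the coefficient.

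\section{ReLU Networks and Their Generators}

Let $\sigma(t)=\max\{t,0\}$, and let $\|\cdot\|$ be the Euclidean norm. We absorb biases by writing $\bz=(\bx,1)$ and $\bw_i=(\mathbf a_i,b_i)\in\R^{d+1}$. A network with $n$ hidden neurons and its compression to $K$ neurons have outputs
\[
v_j(\bx)=\sum_{i=1}^n c_{ji}\,\sigma(\ip{\bw_i}{\bz}),\qquad
\tilde v_j(\bx)=\sum_{k=1}^K\tilde c_{jk}\,\sigma(\ip{\tilde\bw_k}{\bz}),\qquad j\in[m].
\]
In tropical language, the vectors $|c_{ji}|\bw_i$ are the \emph{generators} of output $j$. The matrix $\bW$ has rows $\bw_i^T$, and $\bC=(c_{ji})$ has columns $\bc_i$. Inputs range over $B=\{\bx:\|\bx\|\le r\}$, so $\|\bz\|\le\rho:=\sqrt{r^2+1}$.

\paragraph{Clusters.} The neurons are partitioned into clusters $I_1,\dots,I_K$, and $k(i)$ denotes the cluster containing $i$. Put
\begin{equation}\label{eq:alpha}
\alpha_i=\frac{\ip{\bw_i}{\tilde\bw_{k(i)}}}{\|\tilde\bw_{k(i)}\|^2},\qquad
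\tau_i=\min_{t\ge0}\|\bw_i-t\,\tilde\bw_{k(i)}\|,
\end{equation}
with $\alpha_i=0$ if $\tilde\bw_{k(i)}=\mathbf 0$. Thus $\alpha_i$ is the coefficient of the projection of $\bw_i$ onto the line of its representative, and $\tau_i$ is its distance from the corresponding ray.

\section{Approximation based on distance to a ray}

The following inequality is our only tool for the nonlinearity.

\begin{lemma}\label{lem:ray}
Let $\bw,\bu,\bz\in\R^{d+1}$ and $\alpha=\ip{\bw}{\bu}/\|\bu\|^2$, with $\alpha=0$ if $\bu=\mathbf 0$. For every $t\ge0$,
\[
\bigl|\sigma(\ip{\bw}{\bz})-\alpha\,\sigma(\ip{\bu}{\bz})\bigr|\le\|\bw-t\bu\|\,\|\bz\|.
\]
\end{lemma}

In particular, for every neuron $i$ and every $\bx\in B$,
\begin{equation}\label{eq:e}
e_i:=\sigma(\ip{\bw_i}{\bz})-\alpha_i\,\sigma(\ip{\tilde\bw_{k(i)}}{\bz})
\quad\text{satisfies}\quad |e_i|\le\rho\,\tau_i.
\end{equation}

The lemma takes over the role of Theorem~2 of \citet{fmm}, which we do not use. That theorem says that $|p-\tilde p|\le\rho H(P,\tilde P)$ on $B$, where $p,\tilde p$ are tropical polynomials, $P,\tilde P$ are the convex hulls of their coefficient vectors, and $H$ is the Hausdorff distance. It is the classical support-function estimate. Indeed, $p(\bx)=\max_{\by\in P}\ip{\by}{\bz}$. If $\by$ attains this maximum and $\tilde\by$ is its nearest point in $\tilde P$, then $p(\bx)-\tilde p(\bx)\le\ip{\by-\tilde\by}{\bz}\le\rho H(P,\tilde P)$, and the other direction is symmetric.

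\section{Compression Bounds}

The algorithms in this section are those of \citet{fmm}.

\subsection{Single output}

For $m=1$, neurons with $c_i=0$ are discarded, and those with positive and negative output weights are clustered separately. Cluster $k$ receives the input weights $\tilde\bw_k=\sum_{i\in I_k}|c_i|\bw_i$. Its output weight $\tilde c_k=\pm1$ is the common sign of its members.

\begin{theorem}[{\citealp[Theorem~4]{fmm}}]\label{thm:single}
Suppose that every generator lies within $\delta_{\max}$ of the mean of the generators in its cluster. Then
\[
\frac1\rho\max_{\bx\in B}|v(\bx)-\tilde v(\bx)|\le\sum_{i=1}^n\min\{\|c_i\bw_i\|,\delta_{\max}\}.
\]
\end{theorem}

\subsection{Multi-output}

\paragraph{The iterative algorithm.}
Iterative TropNNC starts cluster $k$ from the mean of its input weights and the sum of its output weights. It then minimizes
\begin{equation}\label{eq:crit}
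\|\tilde\bc_k\tilde\bw_k^T-\bM_k\|_F^2,\qquad \bM_k=\sum_{i\in I_k}\bc_i\bw_i^T,
\end{equation}
alternately over $\tilde\bc_k$ and $\tilde\bw_k$. The output update $\tilde\bc_k=\bM_k\tilde\bw_k/\|\tilde\bw_k\|^2$ can be written as
\begin{equation}\label{eq:update}
\tilde c_{jk}=\sum_{i\in I_k}\alpha_ic_{ji}.
\end{equation}

\paragraph{The sign-constrained variant.}
The original theorem is about the following variant, which is specified in its proof. Signs $s_{jk}\in\{\pm1\}$ are fixed from the initial output weights, and $I_{jk}=\{i\in I_k:s_{jk}c_{ji}>0\}$. The criterion is
\begin{equation}\label{eq:l}
l_k^2=\sum_{j=1}^m\|\mathbf l_{jk}\|^2,\qquad
\mathbf l_{jk}=\tilde c_{jk}\tilde\bw_k-\sum_{i\in I_{jk}}c_{ji}\bw_i,
\end{equation}
subject to $s_{jk}\tilde c_{jk}\ge0$. The output update becomes
\begin{equation}\label{eq:variant}
\tilde c_{jk}=s_{jk}\max\Bigl\{0,\sum_{i\in I_{jk}}\alpha_i|c_{ji}|\Bigr\}.
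\end{equation}
We keep two conventions of the original proof. First, $l_k$ is the square root of the criterion. Second, a run of either algorithm ends at a stationary point or with an output update. The returned weights therefore satisfy \eqref{eq:update} or \eqref{eq:variant}, respectively.

\begin{theorem}[{Main theorem; \citealp[Theorem~6]{fmm}}]\label{thm:main}
For any clusters, signs and vectors $\tilde\bw_k$, the output weights \eqref{eq:variant} give
\begin{equation}\label{eq:main}
\frac1\rho\max_{\bx\in B}\|\bv(\bx)-\tilde\bv(\bx)\|_1\le
\sqrt m\sum_{i=1}^n\min\Bigl\{\|\bc_i\|\|\bw_i\|,\ \frac{l_{k(i)}}{N_{\min}}+\|\bE_i\|_F\Bigr\}
+\sum_{j=1}^m\sum_{i\in N_j}|c_{ji}|\|\bw_i\|,
\end{equation}
where:
\begin{itemize}
\item $N_j=\{i:\tilde c_{jk(i)}c_{ji}\le0\}$ consists of the neurons that are \emph{null} for output $j$;
\item $N_{\min}=\min\{|I_{jk}|:\tilde c_{jk}\ne0\}$, with $\min\emptyset=\infty$;
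\item $\bE_i$ has columns $\beps_{ji}=c_{ji}\bw_i-|I_{jk}|^{-1}\sum_{h\in I_{jk}}c_{jh}\bw_h$ for $j\in[m]$, where $k=k(i)$. We set $\beps_{ji}=\mathbf 0$ if $I_{jk}$ is empty.
\end{itemize}
\end{theorem}

Taking the minimum in $N_{\min}$ over all pairs $(j,k)$ only weakens the bound. The same proof applies to the algorithm without sign constraints.

\begin{theorem}\label{thm:plain}
For any clusters and vectors $\tilde\bw_k$, the output weights \eqref{eq:update} give
\begin{equation}\label{eq:plain}
\frac1\rho\max_{\bx\in B}\|\bv(\bx)-\tilde\bv(\bx)\|_1\le\sum_{i=1}^n\|\bc_i\|_1\,\tau_i.
\end{equation}
This sum is at most the right side of \eqref{eq:main}, evaluated at the same weights with signs satisfying $s_{jk}\tilde c_{jk}\ge0$. If $l_k^2$ is taken to be the value of \eqref{eq:crit} instead of \eqref{eq:l}, the comparison holds with the last sum in \eqref{eq:main} doubled.
\end{theorem}

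For instance, if every neuron lies on the ray of its representative, the bound \eqref{eq:plain} is zero. The bound \eqref{eq:main} can remain positive when output weights in a cluster have mixed signs.

\paragraph{Non-ReLU Activation.}
Lemma~\ref{lem:ray} holds with the identity in place of $\sigma$, since $\|\bw-\alpha\bu\|\le\|\bw-t\bu\|$. It therefore holds for the leaky ReLU $\lambda t+(1-\lambda)\sigma(t)$ with $0\le\lambda\le1$. Theorems~\ref{thm:single}--\ref{thm:plain} use only the lemma and $|\sigma(t)|\le|t|$, so they hold unchanged for this activation.

\paragraph{Spectral Norms.}
To compress several layers, we must control the size of the new weights. Let $\bar\bw_k$ and $\bar\bc_k$ be the cluster means, and put $\beta_k=\sqrt{|I_k|}\,\|\bar\bw_k\|$.

\begin{assumption}[Compact clusters]\label{ass}
The means are nonzero, and there are $\epsilon_{k1},\epsilon_{k2}\in[0,1]$ such that
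\[
\|\bw_i-\bar\bw_k\|\le\tfrac12\epsilon_{k1}\|\bar\bw_k\|,\qquad
\|\bc_i-\bar\bc_k\|\le\tfrac12\epsilon_{k2}\|\bar\bc_k\|\qquad(i\in I_k).
\]
The products $\eta_k=\epsilon_{k1}\epsilon_{k2}$ satisfy $\sum_k\beta_k\eta_k\le\Lambda\max_k\beta_k$ for a constant $\Lambda$.
\end{assumption}

These are among the conditions imposed in the proof of Theorem~7 of \citet{fmm}. The last is their smallness condition on the weighted mean of the $\eta_k$ in the auxiliary instance for the input weights, with the constant named $\Lambda$.

\begin{proposition}\label{prop:norms}
Under Assumption~\ref{ass}, run the unconstrained iteration. Multiply each $\tilde\bw_k$ by a positive factor and divide $\tilde\bc_k$ by the same factor, so that $\beta_k/2\le\|\tilde\bw_k\|\le2\beta_k$. Then
\[
\widetilde\bC=\bC\bT\ \text{ for a matrix $\bT$ with }\|\bT\|_2\le3,\qquad
\|\widetilde\bW\|_2\le(4+2\Lambda)\|\bW\|_2.
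\]
\end{proposition}

Rescaling preserves both the network function and \eqref{eq:update}. The rescaling used in the original analysis falls in this range, as we check after the proof.

\paragraph{Deep Networks.}
Let $\bx^{(0)}=\bx$, $\bv^{(q)}=\bA^{(q)}\bx^{(q-1)}\in\R^{n_q}$ and $\bx^{(q)}=\sigma(\bv^{(q)}+\mathbf b^{(q)})$, with output $\bv=\bv^{(Q)}$. Put
\[
\bW^{(q)}=(\bA^{(q)},\mathbf b^{(q)}),\qquad
L_q=\prod_{h=q+2}^Q\|\bA^{(h)}\|_1,\qquad R_0=1,\qquad R_q=\|\bW^{(q)}\|_2R_{q-1}+1,
\]
where $\|\cdot\|_1$ and $\|\cdot\|_2$ are the induced matrix norms.

\begin{theorem}\label{thm:deep}
Compress layers $1,\dots,Q-1$ in this order as in Proposition~\ref{prop:norms}, with Assumption~\ref{ass} holding at every stage. Let $\kappa=12+6\Lambda$. Then
\[
\frac1\rho\max_{\bx\in B}\|\bv(\bx)-\tilde\bv(\bx)\|_1\le\sum_{q=1}^{Q-1}\kappa^qL_qR_{q-1}G_q,
\]
where
\begin{align*}
G_q={}&\sqrt{n_{q+1}}\min\Bigl\{\|\bA^{(q+1)}\|_F\|\bW^{(q)}\|_F,\ \sum_{i=1}^{n_q}\Bigl(\frac{l_{k(i)}}{N_{\min}}+\|\bE_i\|_F\Bigr)\Bigr\}\\
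&+\|\bW^{(q)}\|_2\sum_{j=1}^{n_{q+1}}\sum_{i\in N_j}|a^{(q+1)}_{ji}|.
\end{align*}
Here $l_k,N_{\min},\bE_i,N_j$ refer to stage $q$, and $l_k$ may have either meaning allowed in Theorem~\ref{thm:plain}.
\end{theorem}

This bound differs from Theorem~8 of \citet{fmm} in two ways. It drops a factor $\sqrt{K_q}$ from the first entry of the minimum, where $K_q$ is the number of clusters. It also has $R_{q-1}$ where the original statement prints $R_q$. The original proof yields $R_{q-1}$ as well. The printed form follows whenever all $\|\bW^{(q)}\|_2\ge1$, and Example~\ref{ex} shows that it can fail otherwise.

\section{Conclusion}

The output update of TropNNC replaces each neuron by a multiple of its representative, with the coefficient given by orthogonal projection. The error of this replacement is controlled by the neuron's distance from a ray, even if the coefficient is negative. Adding these errors proves the compression bound. The null-neuron term is the cost of the contributions that the sign-constrained variant discards.

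\begin{thebibliography}{9}

\bibitem[Bach(2017)]{bach}
F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1412.8690.

\bibitem[Fotopoulos et~al.(2024)]{fmm}
K.~Fotopoulos, P.~Maragos, and P.~Misiakos. TropNNC: Structured neural network compression using tropical geometry. arXiv:2409.03945, 2024.

\bibitem[Kim et~al.(2020)]{kim}
W.~Kim, S.~Kim, M.~Park, and G.~Jeon. Neuron merging: Compensating for pruned neurons. In \emph{NeurIPS}, 2020. arXiv:2010.13160.

\bibitem[Misiakos et~al.(2022)]{misiakos}
P.~Misiakos, G.~Smyrnis, G.~Retsinas, and P.~Maragos. Neural network approximation based on Hausdorff distance of tropical zonotopes. In \emph{ICLR}, 2022.

\bibitem[Schneider(2014)]{schneider}
R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

\bibitem[Srinivas and Babu(2015)]{srinivas}
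S.~Srinivas and R.~V. Babu. Data-free parameter pruning for deep neural networks. In \emph{BMVC}, 2015. arXiv:1507.06149.

\bibitem[Vossos and Maragos(2026)]{tropics}
C.~Vossos and P.~Maragos. TROPICS: Tropical geometry for structured neural network compression through zonotope approximation. arXiv:2612.46192.

\bibitem[Zhang et~al.(2018)]{zhang}
L.~Zhang, G.~Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. In \emph{ICML}, 2018. arXiv:1805.07091.

\end{thebibliography}

\appendix
\section{Appendix}

We first prove the lemma and the main theorem, and then the further results.

\subsection*{Limitations}
The bounds are worst-case estimates, and we report no experiments. Proposition~\ref{prop:norms} recovers the part of Theorem~7 of \citet{fmm} that is needed for deep networks. We do not treat its other assertion, which compares $\|\widetilde\bC\widetilde\bW\|_2$ with $\|\bC\bW\|_2$.

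\subsection{Proof of Lemma~\ref{lem:ray}}\label{app:ray}

\begin{proof}
If $\alpha\ge0$, then $\alpha\sigma(\ip{\bu}{\bz})=\sigma(\ip{\alpha\bu}{\bz})$. Since $\sigma$ is $1$-Lipschitz, the left side is at most $\|\bw-\alpha\bu\|\|\bz\|$. This suffices, because $\alpha\bu$ is the multiple of $\bu$ nearest to $\bw$.

Suppose that $\alpha<0$. According to which of the two ReLUs are active, the difference equals $\ip{\by}{\bz}$ for some $\by\in\{\mathbf 0,\ \bw,\ -\alpha\bu,\ \bw-\alpha\bu\}$. By Pythagoras, $\|\by\|\le\|\bw\|$. Finally, $\|\bw\|\le\|\bw-t\bu\|$, because $\ip{\bw}{t\bu}\le0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For all $j,k$ we have $\tilde c_{jk}=\sum_{i\in I_k\setminus N_j}\alpha_ic_{ji}$. Indeed, if $\tilde c_{jk}=0$, the sum is empty. Otherwise $I_k\setminus N_j=I_{jk}$, and the equality is \eqref{eq:variant}. Substituting it into $\tilde v_j$ gives
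\[
v_j-\tilde v_j=\sum_{i\notin N_j}c_{ji}\,e_i+\sum_{i\in N_j}c_{ji}\,\sigma(\ip{\bw_i}{\bz}).
\]
By \eqref{eq:e}, for $\bx\in B$,
\begin{equation}\label{eq:sum}
\frac1\rho\|\bv-\tilde\bv\|_1\le\sum_{i=1}^n\ \sum_{j:\,i\notin N_j}|c_{ji}|\,\tau_i+\sum_{j=1}^m\sum_{i\in N_j}|c_{ji}|\|\bw_i\|.
\end{equation}
Let $i\notin N_j$ and $k=k(i)$. The choices $t=0$ and $t=\tilde c_{jk}/(|I_{jk}|c_{ji})>0$ in the definition of $\tau_i$ give
\begin{equation}\label{eq:two}
|c_{ji}|\,\tau_i\le|c_{ji}|\|\bw_i\|,\qquad
|c_{ji}|\,\tau_i\le\Bigl\|c_{ji}\bw_i-\frac{\tilde c_{jk}\tilde\bw_k}{|I_{jk}|}\Bigr\|
=\Bigl\|\beps_{ji}-\frac{\mathbf l_{jk}}{|I_{jk}|}\Bigr\|
\le\|\beps_{ji}\|+\frac{\|\mathbf l_{jk}\|}{N_{\min}}.
\end{equation}
Sum each of these over $j$. By Cauchy--Schwarz, $\sum_{j:\,i\notin N_j}|c_{ji}|\tau_i$ is at most both $\sqrt m\,\|\bc_i\|\|\bw_i\|$ and $\sqrt m\,(\|\bE_i\|_F+l_k/N_{\min})$. With \eqref{eq:sum}, this is \eqref{eq:main}.
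\end{proof}

\subsection{Proofs of Theorems~\ref{thm:plain} and~\ref{thm:single}}

\begin{proof}[Proof (Theorem~\ref{thm:plain})]
By \eqref{eq:update}, $\bv-\tilde\bv=\sum_ie_i\bc_i$, so \eqref{eq:e} gives \eqref{eq:plain}. Since $\tau_i\le\|\bw_i\|$, the right side of \eqref{eq:plain} is at most that of \eqref{eq:sum}. The estimates \eqref{eq:two} do not depend on the update rule, so this is at most the right side of \eqref{eq:main}. Here $I_{jk}$ may be empty even when $\tilde c_{jk}\ne0$. Such sets never occur in \eqref{eq:two}, and we omit them from the minimum defining $N_{\min}$.

For the last assertion, let $\mathbf l'_{jk}=\tilde c_{jk}\tilde\bw_k-\sum_{i\in I_k}c_{ji}\bw_i$ be the residual of \eqref{eq:crit}. If $\tilde c_{jk}\ne0$, then
\[
\|\mathbf l_{jk}\|\le\|\mathbf l'_{jk}\|+\sum_{h\in I_k\cap N_j}|c_{jh}|\|\bw_h\|.
\]
In \eqref{eq:two}, the extra sum is divided by $|I_{jk}|$ and occurs once for each $i\in I_{jk}$. In total it adds at most one copy of the last sum in \eqref{eq:main}.
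\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:single})]
If $\tilde\bw_k\ne\mathbf 0$, then $\sum_{i\in I_k}|c_i|\alpha_i=1$, so \eqref{eq:update} holds. If $\tilde\bw_k=\mathbf 0$, we can enforce \eqref{eq:update} by setting $\tilde c_k=0$, which does not change $\tilde v$. Now apply \eqref{eq:plain}, and bound $\tau_i$ with $t=0$ and with $t=1/(|I_k||c_i|)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:norms}}

\begin{proof}
The iteration starts at $\bar\bM_k=|I_k|\bar\bc_k\bar\bw_k^T$. Put $\mu_k=\|\bar\bM_k\|_F$. The initial residual
\[
\bM_k-\bar\bM_k=\sum_{i\in I_k}(\bc_i-\bar\bc_k)(\bw_i-\bar\bw_k)^T
\]
has Frobenius norm at most $\mu_k\eta_k/4$. No update increases \eqref{eq:crit}, so
\begin{equation}\label{eq:close}
\|\tilde\bc_k\tilde\bw_k^T-\bar\bM_k\|_F\le\mu_k\eta_k/2\le\mu_k/2.
\end{equation}
In particular, $\tilde\bc_k$ and $\tilde\bw_k$ never vanish, and the rescaling is possible. It does not affect \eqref{eq:close}.

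By \eqref{eq:update}, $\widetilde\bC=\bC\bT$, where $T_{ik}=\alpha_i$ for $i\in I_k$ and $T_{ik}=0$ otherwise. The columns of $\bT$ have disjoint supports, and $|\alpha_i|\le\|\bw_i\|/\|\tilde\bw_k\|\le3/\sqrt{|I_k|}$. Hence $\|\bT\|_2\le3$.

Next, apply the transpose of the matrix in \eqref{eq:close} to the vector $\bar\bc_k/(\sqrt{|I_k|}\|\bar\bc_k\|^2)$. This gives a scalar $\gamma_k$ with
\[
\gamma_k\tilde\bw_k=\sqrt{|I_k|}\,\bar\bw_k+\mathbf h_k,\qquad\|\mathbf h_k\|\le\beta_k\eta_k/2.
\]
The right side has norm at least $\beta_k/2$, so $|\gamma_k|\ge1/4$. Let $\mathbf S$ be the $K\times n$ matrix whose rows are the normalized indicator vectors of the clusters. Its rows are orthonormal, and $\mathbf S\bW$ has rows $\sqrt{|I_k|}\,\bar\bw_k^T$. Thus $\max_k\beta_k\le\|\mathbf S\bW\|_2\le\|\bW\|_2$, and
\[
\|\widetilde\bW\|_2\le4\Bigl(\|\mathbf S\bW\|_2+\sum_k\|\mathbf h_k\|\Bigr)\le(4+2\Lambda)\|\bW\|_2.\qedhere
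\]
\end{proof}

The rescaling of \citet{fmm} makes $\|\tilde\bw_k\|^2=\beta_k^2\|\tilde\bc_k\tilde\bw_k^T\|_F/\mu_k$. By \eqref{eq:close}, this lies between $\beta_k^2/2$ and $3\beta_k^2/2$, so their rescaling is covered.

\subsection{Proof of Theorem~\ref{thm:deep}}

\begin{proof}
Let $\bT^{(q)}$ be the matrix from Proposition~\ref{prop:norms} at stage $q$, and let $\bT^{(0)}=\mathbf I$. Stage $q$ acts on the output weights $\bA^{(q+1)}$ and the input weights $\bW^{(q)}\operatorname{diag}(\bT^{(q-1)},1)$. The spectral and Frobenius norms of the latter are at most three times those of $\bW^{(q)}$.

By the proposition, the final weights of layer $q$ have spectral norm at most $\kappa\|\bW^{(q)}\|_2$. For $\bx\in B$, the augmented activations $\tilde\bz^{(q)}=(\tilde\bx^{(q)},1)$ of the compressed network therefore satisfy
\[
\|\tilde\bz^{(q)}\|\le\kappa\|\bW^{(q)}\|_2\|\tilde\bz^{(q-1)}\|+1.
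\]
Since $\rho\ge1$, induction gives $\|\tilde\bz^{(q)}\|\le\kappa^qR_q\rho$.

Apply Theorem~\ref{thm:plain} at stage $q$. In \eqref{eq:main}, bound the sum of minima by the minimum of sums, and use $\sum_i\|\bc_i\|\|\bw_i\|\le\|\bC\|_F\|\bW\|_F$ and $\|\bw_i\|\le\|\bW\|_2$. The resulting bound is at most $6G_q$, even with the null term doubled. Stage $q$ thus changes $\bv^{(q+1)}$ by at most
\[
6G_q\,\kappa^{q-1}R_{q-1}\rho\le\kappa^qR_{q-1}G_q\,\rho
\]
in the $\ell_1$ norm. The matrices $\bA^{(q+2)},\dots,\bA^{(Q)}$ are still unchanged and $\sigma$ is $1$-Lipschitz, so the output moves by at most $L_q$ times this amount. Summing over the stages proves the theorem.
\end{proof}

\begin{example}[The index $q-1$ is necessary]\label{ex}
Take $Q=3$, zero biases, $t\ge1$, and
\[
\bA^{(1)}=t\begin{pmatrix}1&1&0&0\\0&0&1&1\end{pmatrix}^{T},\qquad
\bA^{(2)}=\frac1t\begin{pmatrix}2&2&-1&-1\\1&1&-2&-2\end{pmatrix},\qquad
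\bA^{(3)}=\begin{pmatrix}1&1\end{pmatrix}.
\]
Merge the identical pairs in the first layer, and then the two neurons of the second. Assumption~\ref{ass} holds with all $\eta_k=0$. The weight-decay condition of \citet{fmm} also holds, since distinct clusters in a layer have orthogonal input weights. For $x_1,x_2\ge0$,
\[
v=2\sigma(2x_1-x_2)+2\sigma(x_1-2x_2),\qquad\tilde v=6\sigma(x_1-x_2).
\]
The error at $x_1=x_2>0$ is positive and independent of $t$. As $t\to\infty$, however, $G_1=0$, $G_2=O(1/t)$ and $R_2=O(1)$. A bound with $R_q$ in place of $R_{q-1}$ would therefore tend to zero, with or without the factor $\sqrt{K_q}$.
\end{example}

\end{document}
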